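# When No Model Is Exact, a Kolmogorov Prior Does Not Cure Non-Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Reizinger et al. (2024) showed that near-optimal test loss does not determine whether an autoregressive model extrapolates rules or learns in context. They asked whether a bias towards low Kolmogorov complexity can account for such abilities. We determine how much this bias adds for an idealized learner, which draws one model from the posterior under the prior $2^{-K}$. We assume that the corpus has a computable law, and that its source can be approximated by the models but equals none of them. We prove three results.

1. The posterior probability of every decidable property converges in probability as the corpus grows.
2. The limit is one exactly when the property holds throughout a total variation neighbourhood of the source. In that case, small test loss already forces the property.
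3. For time-bounded programs and sources that learn in context with a margin, we find the exact asymptotic law of the prompt length at which in-context learning first fails. With probability tending to one, this length exceeds any given computable function of the corpus size. With positive limiting probability, it is finite.

Our main tool extends the limit theorem of Barmpalias and Lewis-Pye to supermartingales.

## 1 Introduction

A language model is in the *saturation regime* when its test loss is essentially optimal (Liu et al., 2023). Reizinger et al. (2024) observed that such models can still disagree on rule extrapolation, in-context learning (ICL) and fine-tunability. For ICL, they constructed a model within KL divergence $\varepsilon$ of a mixture of hidden Markov models (HMMs) that fails on prompts with $O(\log(1/\varepsilon))$ examples. They suggested viewing inductive bias as a prior over near-optimal models, and named Kolmogorov complexity as a candidate.

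*Does non-identifiability survive this remedy?* The usual consistency argument gives no answer. A softmax model never matches a grammar exactly, and a finitely described model never matches an HMM mixture with generic real parameters. Every fixed model is therefore eventually rejected. The posterior moves through ever more complex models, and it is not clear that their behaviour settles at all.

**We show that it settles, and that non-identifiability survives in the limit** (Table 1).

| | Test loss alone | Posterior draw under a Kolmogorov prior |
|---|---|---|
| Decidable behaviour | may vary among near-minimizers | its probability converges |
| Rule extrapolation on $a^nb^n$ | undetermined | every score keeps positive probability |
| ICL after $M$ documents | can fail at $O(\log M)$ examples when $\mathrm{KL}\le 1/M$ | holds up to any computable horizon, with probability tending to one |
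| ICL on all long prompts | not guaranteed | fails with positive limiting probability |

*Table 1: **What the prior adds.** The left column follows Reizinger et al. (2024). The right column requires Assumption 2.1 and the hypotheses of §3.1 and §3.2.*

All our results concern computable corpus laws whose source is approximable but matched by no model. Our **contributions** are:

- a limit theorem for the posterior, and a characterization of the decidable properties that become certain (§3);
- for dense model classes, a proof that every rule extrapolation score persists, and that the completions of the Bayesian *ensemble* do not converge (§3.1);
- for time-bounded programs and a margin condition on the source, the asymptotic law of the first ICL failure (§3.2).

## 2 Background

**Simplicity priors.** Let $K$ be prefix Kolmogorov complexity, and put
$$m(n)=2^{-K(n)},\qquad \tau(M)=\sum_{n\ge M}m(n),\qquad \tau(\infty)=0 .$$
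A function is *lower semicomputable* (lsc) if it can be computably approximated from below. The function $m$ is lsc and has sum at most one. By the coding theorem (Li & Vitányi, 2008):

**(U)** Every summable lsc function $\mu\ge0$ satisfies $\mu\le Cm$ for some constant $C$.

A *simplicity prior* is an lsc function $w$ with sum at most one that has this domination property. The main example is $w=2^{-K}$.

Simplicity bias is a common explanation of neural network generalization (Valle-Pérez et al., 2019; Goldblum et al., 2023). The closest work to ours is that of Mészáros et al. (2024). They propose a Solomonoff-style predictor, conditioned on an i.i.d. corpus, as a normative account of rule extrapolation. Classical guarantees for universal priors bound the prediction loss on the source, even when it lies outside the model class (Hutter, 2007). They leave open what a posterior draw does on prompts that the source never produces.

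**Convergence speed of random reals.** Let $\alpha_s\uparrow\alpha$ and $\Omega_s\uparrow\Omega$ be computable rational sequences, with $\Omega$ Martin-Löf random. Barmpalias & Lewis-Pye (2017) proved that $(\alpha-\alpha_s)/(\Omega-\Omega_s)$ converges. Miller (2017) simplified the proof, Titov (2025) extended the result, and Andreev & Shen (2025) derived it from Bishop's crossing inequality.

We borrow Andreev and Shen's plan of turning a bound on fluctuations into a randomness test. A posterior needs a different bound, because its summands are random and all change with each new document. Ours combines a concave potential with a multiscale Vitali covering, in the spirit of Hochman (2009).

**Models and data.** A *document* is a finite string over a finite alphabet, closed by an end token. A *model* is a finite description from which positive rational next-token probabilities can be computed, and which ends its document almost surely. We fix an effective list $\mathcal Q=(q_1,q_2,\dots)$ of models. Distinct descriptions may define the same distribution. We write $q[u]$ for the probability that a document begins with $u$.

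One example is $\mathcal Q_{\rm prog}$, the programs that declare a polynomial time bound and a positive floor on token probabilities. An output that violates the declaration is replaced by the uniform distribution. This class contains all finite tables of positive rational conditionals, so it is dense in total variation (TV).

The source $p$ is a possibly random distribution on documents. Given $p$, the corpus $D_M$ consists of $M$ independent draws from $p$. We write $P$ for the overall law.

**Assumption 2.1 (Saturation without an exact model).** The probabilities $P(D_M=D)$ are uniformly computable. Almost surely, $p$ lies in the TV closure of $\mathcal Q$ and is not the distribution of any $q\in\mathcal Q$.

For dense $\mathcal Q$, this covers computable grammars without full support. It also covers mixtures of two distinct computable HMMs with a uniformly random weight, where $p$ itself is almost surely uncomputable.

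The *trained model* is a draw from
$$\Pi_M(q)\ \propto\ w(q)\prod_{x\in D_M}q(x),$$
where $w$ is a simplicity prior on the indices of $\mathcal Q$. We write $\Pi_M(\varphi)$ for the posterior mean of $\varphi$, and identify sets with their indicators.

## 3 Identifiability under a simplicity prior

**Theorem 3.1 (Behaviour converges).** Under Assumption 2.1, for every lsc $\varphi:\mathcal Q\to[0,1]$, the posterior mean $\Pi_M(\varphi)$ converges in probability. For fixed $P,\mathcal Q,w$ and $\varphi$, the limit $\Pi_\infty(\varphi)$ is a function of $p$.

The function $\varphi$ need not be continuous in the model's distribution. It may inspect zero-probability prompts or the weights themselves.

Such convergence fails for ordinary priors (compare Berk, 1966). Take models $(1-\varepsilon_i)p+\varepsilon_i\nu$ with $\varepsilon_i=2^{-2^i}$, where $\nu$ is supported outside the support of $p$, and give them prior $2^{-i}$. At $M=\varepsilon_{i-1}^{-3/2}$, the posterior is asymptotically the prior conditioned on indices at least $i$. The probability of an even index therefore oscillates between $1/3$ and $2/3$.

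**Theorem 3.2 (Nothing new becomes certain).** Under Assumption 2.1, let $B\subseteq\mathcal Q$ be computably enumerable (c.e.), with TV closure $\overline B$. Almost surely,
$$\Pi_\infty(B)>0\iff p\in\overline B .$$
In particular, a decidable property has limiting probability one if and only if all models in some TV ball around $p$ have it.

By Pinsker's inequality, the last condition implies that a small enough $\mathrm{KL}(p\|q)$ forces the property. So a decidable property that is $\varepsilon$-non-identifiable within $\mathcal Q$ for every $\varepsilon>0$ fails with positive limiting probability.

*Proof (Sketch).* We show that the evidence for $\varphi$, divided by $\tau(M)$, converges. Persistent fluctuations would yield a summable lsc series that violates (U). For positivity, we search for mixtures of models in $B$ that imitate $N$ documents, and weight them by $m(N)$. The proofs are in Appendices B and C.

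### 3.1 Case Study: Rule extrapolation

Let $p$ be a fixed computable distribution on $\{a^nb^n\}$. Of the 256 strings of length eight, 251 are not prefixes of this language. Following the experiment of Reizinger et al. (2024), we complete each of them greedily, with a cutoff of 300 tokens and fixed tie-breaking. A model's *score* is the number of completions that end with equally many $a$s and $b$s.

**Corollary 3.3.** If $\mathcal Q$ is TV-dense, the law of the trained model's score converges, and each of $0,1,\dots,251$ has positive limiting probability. As $w$ ranges over simplicity priors, these limits are dense among all laws on $\{0,\dots,251\}$.

*Proof.* Fix a score $v$. Extend each of the 251 prompts $u$ to a document $x_u$ of at most 17 tokens, so that exactly $v$ of these documents are balanced. Mix $p$ with an arbitrarily small multiple of the uniform law on the $x_u$. Every model close enough to this mixture completes $u$ to $x_u$. Thus $p$ lies in the closure of the models with score $v$, and Theorem 3.2 applies.

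Multiplying $w(q)$ by a rational $c_{\mathrm{score}(q)}\in(0,1]$ gives another simplicity prior. Its limiting law is the old one reweighted by the $c_v$. ∎

The Bayesian ensemble also treats the prompt as evidence about the model. It completes $u$ to the document $x$ with probability
$$\xi_M(x\mid u)=\frac{\sum_q\Pi_M(q)\,q(x)}{\sum_q\Pi_M(q)\,q[u]} .$$

**Proposition 3.4 (The ensemble does not converge).** Let $\mathcal Q$ be TV-dense, let $p$ be fixed and computable, and let $p[u]=0$. For every computable sequence $(x_j)$ of documents beginning with $u$, there is $c>0$ such that
$$\mathbb E\,\xi_{2^j}(x_j\mid u)\ge c\qquad\text{for all }j\ge1 .$$
Consequently, $\xi_M(x\mid u)$ converges in probability for only finitely many documents $x$ beginning with $u$.

For example, $x_j$ may spell out $j$. The ensemble then answers the prompt, with probability bounded below, by reporting the logarithm of its corpus size. The proof is in Appendix E. Its mechanism is related to the fact that Solomonoff's predictor gives probability of order $2^{-K(n)}$ to a first exception at time $n$ (Hutter, 2007).

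> **Simplicity does not select the rule.** The score of a posterior draw has a limiting law, but that law excludes no outcome. The ensemble's completions have no limit.

### 3.2 Case Study: The horizon of in-context learning

We use the prompt format of Xie et al. (2022). A prompt $u=(S_n,x_{\rm test})$ contains $n$ examples of fixed length and a test input. Its target $y^*(u)$ depends only on $x_{\rm test}$. The prompt law $p_{\rm prompt}$ is fixed, with computable rational values.

A model *passes test $n$* if, with $p_{\rm prompt}$-probability above $1/2$, the target is its unique most likely next token.

**Assumption 3.5 (The source learns in context with a margin).** Documents have finite expected length under $P$. There are $n_0$, $\kappa\in(0,1)$ and deterministic sets $U_n$ of $n$-example prompts such that, for $n\ge n_0$, we have $p_{\rm prompt}(U_n)>1/2$ and almost surely
$$p[uy^*(u)]-p[uy]\ge\kappa^n\qquad\text{for all }u\in U_n,\ y\ne y^*(u).$$

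For example, let two concepts emit $(1,0,\text{delimiter})$ independently, with probabilities $(\frac12,\frac16,\frac13)$ and $(\frac16,\frac12,\frac13)$. Draw the mixture weight uniformly from $[\frac13,\frac23]$, stop with probability $\frac1{10}$ at each step, and draw examples from the first concept. Both assumptions hold for $\mathcal Q_{\rm prog}$, with $U_n$ the prompts that have at least two more ones than zeros.

Let $n(q)$ be the first test $n\ge n_0$ that $q$ fails, and let $n(q)=\infty$ if there is none.

**Theorem 3.6 (Law of the first failure).** Let $\mathcal Q=\mathcal Q_{\rm prog}$, and let Assumptions 2.1 and 3.5 hold. Put $F=\Pi_\infty\{n(q)<\infty\}$.

1. Almost surely $0<F<1$. Moreover, there is a set of models with positive limiting probability, each of which is wrong on *all* sufficiently long prompts.
2. For every deterministic sequence of horizons $H_M\in\{M,M+1,\dots,\infty\}$,
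$$\Pi_M\{n(q)<H_M\}-\Big(1-\frac{\tau(H_M)}{\tau(M)}\Big)F\ \longrightarrow\ 0\quad\text{in probability.}$$
3. For every computable sequence of integers $H_M>M$, the probability $\mathbb E\,\Pi_M\{n(q)<H_M\}$ tends to zero. No computable sequence tending to zero bounds it from above.

Since $\tau(M+1)/\tau(M)\to1$ (Corollary B.2), part 2 has a simple interpretation. Given that the trained model fails some test, $\tau(n(q))/\tau(M)$ is asymptotically uniform on $[0,1]$. This law is the same for all admissible sources and all simplicity priors.

*Proof (Sketch).* The corpus rejects models that fail very early. The other models that fail before test $M$ have prior mass $o(\tau(M))$. A version of the limit theorem for windows shows that the remaining evidence is spread over failure times in proportion to $m$. The proof is in Appendix D.

> **Simplicity postpones the failure of ICL without removing it.** The logarithmic horizon left by the loss can be replaced by any computable horizon, but not by an infinite one.

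### 3.3 Case Study: Fine-tuning

Fix a terminating procedure that fine-tunes a model description and reports success or failure. An example is a given optimizer with a given dataset, seed, step budget and accuracy threshold. Success is then decidable, so Theorems 3.1 and 3.2 apply.

**Corollary 3.7.** Under Assumption 2.1, the posterior probability of successful fine-tuning converges in probability. If every model has a functionally equivalent description in $\mathcal Q$ on which the procedure fails, the limit is almost surely below one.

*Proof.* In that case, the failing descriptions have the same TV closure as $\mathcal Q$. ∎

## 4 Discussion: where next?

**Scope.** Our learner is an uncomputable idealization, and we make no claim about gradient descent. The positive limits may be very small. As Corollary 3.3 shows, their size depends on the choice of simplicity prior, a dependence familiar from Leike & Hutter (2015). The absence of an exact model is essential. If a fixed $p$ belongs to $\mathcal Q$, classical consistency concentrates the posterior on its exact descriptions.

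**Research questions.**

*Question 4.1.* Does Theorem 3.1 hold almost surely? We prove only convergence in probability.

*Question 4.2.* Which part of Theorem 3.6 survives under a time-bounded complexity prior?

## 5 Conclusion

Under Assumption 2.1, a Kolmogorov prior gives each decidable behaviour of a posterior draw a limiting probability. It makes none certain that small test loss leaves open. The non-identifiability described by Reizinger et al. (2024) therefore persists under this bias, even with unlimited data. For ICL, Theorem 3.6 gives the exact asymptotic extent to which the bias delays failure.

## A Framework and notation

Positive constants $c,C$ may change from line to line. They never depend on the corpus size. By (U), every computable $f:\mathbb N\to\mathbb N$ satisfies
$$m(f(i))\ge c\,m(i)\ge c'/i^2. \tag{1}$$
In particular, $\tau(M)\ge c/M$.

**A computable clock.** Write $m(n)=\sum_{s\ge n}m(n,s)$ with computable nonnegative rational terms, and set
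$$\Delta_s=2^{-s}+\sum_{n\le s}m(n,s).$$
The *length* of a set $I$ of positive integers is $\|I\|=\sum_{s\in I}\Delta_s$. Put $\omega(M)=\|[M,\infty)\|$ and $\omega(\infty)=0$. The construction and (U) give
$$\tau(M)\le\omega(M)\le C\tau(M).$$

We use the following form of slow convergence (compare Bienvenu & Shen, 2011).

**(S)** No lsc function $h\ge0$ with $h(s)\to\infty$ satisfies $\sum_s h(s)\Delta_s<\infty$.

Otherwise (U) would give $\sum_{s\ge M}h(s)\Delta_s\le C\omega(M)$ for all $M$, contradicting $h\to\infty$.

**Evidence.** Let $q^M$ be the law of $M$ independent draws from $q$, and let $\hat p_M$ be the empirical distribution of $D_M$. Define
$$\Lambda_M(q)=\frac{q^M(D_M)}{P(D_M)},\qquad Z_M(\varphi)=\sum_q w(q)\varphi(q)\Lambda_M(q).$$
Under $P$, both are nonnegative supermartingales with mean at most one. Also $\Pi_M(\varphi)=Z_M(\varphi)/Z_M(1)$.

## B A limit theorem for supermartingales

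**Lemma B.1.** For $1\le M\le s$, let $Y_s(M)\ge0$ be a function of $D_M$, uniformly computable on corpora of positive probability. Suppose that
$$\mathbb E[Y_s(M+1)\mid D_M]\le Y_s(M)\quad(M<s),\qquad \sum_s\mathbb E\,Y_s(1)<\infty .$$
For a finite or infinite interval $I$ of positive integers, put
$$R(I)=\frac1{\|I\|}\sum_{s\in I}Y_s(\min I).$$
There is an almost surely finite $\rho$ such that $R(I)\to\rho$ in probability along every sequence of intervals for which $\min I\to\infty$ and $\|I\|/\omega(\min I)$ stays bounded away from zero.

*Proof.* Step 1 shows that fluctuations consume a bounded potential. Steps 2 and 3 deduce that few integers are preceded by many fluctuations. Step 4 applies (S).

**Step 1: the potential.** Let $G(\alpha)=\alpha/(1+\alpha)$, and put
$$e(I)=\mathbb E\,G(R(I)),\qquad d(I,J)^2=\mathbb E\big(G(R(I))-G(R(J))\big)^2.$$
Then $0\le e\le1$, and $d$ is a pseudometric. For $\alpha,\alpha'\ge0$,
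$$G(\alpha)-G(\alpha')+G'(\alpha)(\alpha'-\alpha)=\frac{(\alpha'-\alpha)^2}{(1+\alpha)^2(1+\alpha')}\ge\big(G(\alpha)-G(\alpha')\big)^2. \tag{2}$$

Partition a finite interval $I$ into intervals $J$. The supermartingale property gives
$$\sum_J\|J\|\,\mathbb E[R(J)\mid D_{\min I}]\le\|I\|R(I).$$
Apply (2) with $\alpha=R(I)$ and $\alpha'=R(J)$, multiply by $\|J\|$, sum over $J$, and take expectations. The factor $G'(R(I))$ is nonnegative, bounded and determined by $D_{\min I}$. The linear terms therefore contribute at most zero, and
$$\|I\|e(I)-\sum_J\|J\|e(J)\ \ge\ \sum_J\|J\|\,d(I,J)^2. \tag{3}$$

**Step 2: a covering claim.** A *marked interval* is a finite interval $J$ together with a nonempty initial segment $J^\circ$. Its *cells* are $J^\circ$ and, if nonempty, $J\setminus J^\circ$.

*Claim.* Let $I$ be a finite interval and $A\subseteq I$. Suppose each $t\in A$ has marked intervals
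$$I\supseteq J_1(t)\supset\dots\supset J_r(t)\ni t,\qquad \|J_{i+1}(t)\|<\tfrac12\|J_i(t)\|.$$
Then one can choose a disjoint subfamily of these intervals such that $J_r(t)$ lies in a cell of a chosen interval, except for a set of $t$ of length at most $15\|I\|/r$.

To prove this, lay out the integers as adjacent real segments of lengths $\Delta_s$. Go through all the marked intervals in order of decreasing length, choosing each one that is disjoint from those already chosen. Every $J_i(t)$ then meets a chosen $J$ with $\|J\|\ge\|J_i(t)\|$.

If $t$ is exceptional, $J_i(t)$ is not contained in a cell of $J$. Its closure therefore contains one of the at most three endpoints $z$ of those cells. Every real point $y$ in the segment of $t$ satisfies
$$|y-z|\le\|J_i(t)\|\le\|J\|.$$
Since the lengths more than halve, one pair $(J,z)$ serves at most $1+\log_2(\|J\|/|y-z|)$ indices $i$. Hence
$$r\le\sum_{(J,z):\ |y-z|\le\|J\|}\Big(1+\log_2\frac{\|J\|}{|y-z|}\Big).$$
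Integrate over the exceptional segments. Each pair contributes at most $2(1+1/\ln2)\|J\|<5\|J\|$. The chosen intervals have total length at most $\|I\|$, which proves the claim.

**Step 3: long chains are rare.** Fix a rational $\eta\in(0,1)$. A *chain at $t$* is a finite nested sequence $J_1\supset J_2\supset\cdots$ of marked intervals containing $t$, with
$$\|J_{i+1}\|<\tfrac12\|J_i\|,\qquad \|J_i^\circ\|>\eta\|J_i\|,\qquad d(J_i^\circ,J_{i+1}^\circ)>2\eta .$$
Let $A_j$ be the set of $t$ that have a chain with $2j^3$ members. We show that
$$\|A_j\|\le(\eta^{-3}+15)\,\omega(1)/j. \tag{4}$$

Take a finite $A\subseteq A_j$, and fix a chain for each of its points. Divide each chain into $j$ consecutive blocks, each made of $r=j^2$ consecutive pairs. Let $I_0$ be a finite interval containing all these chains.

Starting from $\mathcal C_0=\{I_0\}$ and $A^{(0)}=A$, we construct families $\mathcal C_l$ of disjoint intervals and decreasing sets $A^{(l)}$, for $l\le j$. We maintain the following invariant: each $t\in A^{(l)}$ lies in a member of $\mathcal C_l$ that contains blocks $l+1,\dots,j$ of its chain.

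Let $I\in\mathcal C_l$ and $t\in A^{(l)}\cap I$. By the triangle inequality, each pair in block $l+1$ has a member $J$ with $d(I,J^\circ)>\eta$. Select one such member from each pair, and apply Step 2 inside $I$. Let $\mathcal C_{l+1}$ consist of the cells of all chosen intervals, and let $A^{(l+1)}$ be the set of non-exceptional points. The invariant is preserved because the chains are nested.

Each round discards length at most $15\omega(1)/j^2$. So for all $l\le j$,
$$\|A^{(l)}\|\ge\|A\|-15\omega(1)/j .$$

Put $E_l=\sum_{I\in\mathcal C_l}\|I\|e(I)\in[0,\omega(1)]$. Partition each $I\in\mathcal C_l$ into the new cells and the gaps between them, and apply (3). The gaps contribute nonnegative terms to both sums, so
$$E_l-E_{l+1}\ \ge\ \eta^2\sum_{J\text{ chosen}}\|J^\circ\|\ \ge\ \eta^3\sum_{J\text{ chosen}}\|J\|\ \ge\ \eta^3\|A^{(l+1)}\|.$$
Summing over the $j$ rounds gives $\omega(1)\ge j\eta^3\big(\|A\|-15\omega(1)/j\big)$. This proves (4).

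**Step 4: convergence.** Let $\mathcal W_\eta$ be the family of finite intervals $W$ with $\|W\|>\eta\,\omega(\min W)$. We claim that the $d$-diameter of $\{W\in\mathcal W_\eta:\min W\ge M\}$ tends to zero.

Suppose it does not. Decreasing $\eta$ enlarges the family, so we may assume that the diameter always exceeds $4\eta$. We can then pick $W_1,W_2,\dots\in\mathcal W_\eta$ with
$$d(W_i,W_{i+1})>2\eta,\qquad \omega(\min W_{i+1})<\tfrac12\omega(\min W_i).$$
Fix $j$. For all large $t$, the intervals $J_i=[\min W_i,t]$ with marks $J_i^\circ=W_i$, for $i\le2j^3$, form a chain at $t$. Hence every $A_j$ is cofinite.

On finite intervals, $d^2$ is a sum of computable nonnegative terms over the c.e. set of corpora of positive probability. So $d$ is lsc, and the sets $A_j$ are uniformly c.e. The function
$$h(t)=\#\{i\ge1:t\in A_{2^i}\}$$
is therefore lsc and tends to infinity. By (4), $\sum_th(t)\Delta_t<\infty$. This contradicts (S) and proves the claim.

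Thus $G(R(W))$ converges in $L^2$ to some $V$ along $\mathcal W_\eta$ as $\min W\to\infty$. The families are nested, so $V$ does not depend on $\eta$. Since $R([M,H))\to R([M,\infty))$ almost surely as $H\to\infty$, infinite intervals have the same limit.

Finally, (U) applied to $s\mapsto\mathbb E\,Y_s(1)$ gives $\mathbb E\,R([M,\infty))\le C$. Fatou's lemma along an almost surely convergent subsequence shows that $V<1$ almost surely. Take $\rho=V/(1-V)$. ∎

The second assertion below is a counterpart, for $\tau$, of the non-speedability of random reals (Merkle & Titov, 2020).

**Corollary B.2.** The ratio $\tau(M)/\omega(M)$ has a positive limit. For every computable $f$ with $f(M)\ge M$, we have $\tau(f(M))/\tau(M)\to1$.

*Proof.* Write a summable lsc $\mu\ge0$ as $\mu(n)=\sum_{s\ge n}\mu(n,s)$, with computable nonnegative rational terms. Lemma B.1 with $Y_s(M)=\sum_{n=M}^s\mu(n,s)$ shows that $\sum_{n\ge M}\mu(n)/\omega(M)$ converges. Taking $\mu=m$ and using $\omega\le C\tau$ proves the first assertion.

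For the second, we may enlarge $f$ so that it is strictly increasing and $f(M)>M$. The function $\mu(n)=\sum_{f(n)\le i<f(n+1)}m(i)$ has tails $\tau(f(M))$. So $\tau(f(M))/\tau(M)$ has a limit, which is at most one. If it were below one, $\tau$ would decay geometrically along the iterates $f^i(1)$. This contradicts (1). ∎

## C Proof of Theorems 3.1 and 3.2

**Step 1: each model can be retired at a computable time.** Consider the overlap
$$O_M(q)=\mathbb E\min\{1,\Lambda_M(q)\}=\sum_D\min\{P(D_M=D),q^M(D)\}.$$
It is computable, being one minus the TV distance between computable distributions, and it is nonincreasing in $M$. Empirical frequencies converge to $q$ under $q^\infty$, and to $p\ne q$ under $P$. These laws are therefore mutually singular, so $O_M(q)\to0$.

We can thus compute a strictly increasing $\ell$ with $O_{\ell(i)}(q_{i'})<8^{-i}$ for all $i'\le i$. Let $\ell(i)<M\le\ell(i+1)$. By Markov's inequality, with probability at least $1-i4^{-i}$, we have $\Lambda_M(q_{i'})\le2^{-i}$ for all $i'\le i$. By (1), $\omega(M)\ge m(\ell(i+1))\ge c/(i+1)^2$. Hence
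$$\sum_{i':\,\ell(i')<M}w(q_{i'})\Lambda_M(q_{i'})=o_P(\omega(M)). \tag{5}$$

**Step 2: the evidence converges.** Write $w(q_i)\varphi(q_i)=\sum_{s\ge\ell(i)}\mu(i,s)$ with computable nonnegative rational terms, and set
$$Y_s(M)=\sum_{i:\ M\le\ell(i)\le s}\mu(i,s)\Lambda_M(q_i). \tag{6}$$
This is a finite sum whose index set shrinks as $M$ grows, and $\sum_s\mathbb E\,Y_s(1)\le1$. So Lemma B.1 applies. The sum $\sum_{s\ge M}Y_s(M)$ is exactly the part of $Z_M(\varphi)$ with $\ell(i)\ge M$. With (5), we obtain a finite $\rho(\varphi)$ such that
$$Z_M(\varphi)/\omega(M)\to\rho(\varphi)\quad\text{in probability.} \tag{7}$$

**Step 3: $\rho(B)=0$ when $p\notin\overline B$.** We use a testing argument as in Schwartz (1965). Let $\nu$ be a finitely supported rational distribution and $\delta>0$ a rational, with $\mathrm{TV}(\nu,q)>3\delta$ for all $q\in B$. Let $T_M$ be the event $\mathrm{TV}(\hat p_M,\nu)\le2\delta$.

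For each $q\in B$, there is a set $S$ with $\nu(S)-q(S)>3\delta$. On $T_M$ we have $\hat p_M(S)-q(S)>\delta$, so Hoeffding's inequality gives $q^M(T_M)\le e^{-2M\delta^2}$. Therefore
$$\mathbb E[1_{T_M}Z_M(B)]\le e^{-2M\delta^2}=o(\omega(M)).$$
On the event $\mathrm{TV}(p,\nu)<\delta$, almost surely $T_M$ holds for all large $M$. So $\rho(B)=0$ almost surely on that event. Countably many such events cover $\{p\notin\overline B\}$.

**Step 4: $\rho(B)>0$ when $p\in\overline B$.** Fix a rational $\gamma<P(p\in\overline B)$. For every $N$, there is a finitely supported rational subprobability $\beta_N$ on $B$ such that
$$\mathbb E\min\{1,L_{N,N}\}>\gamma,\qquad\text{where } L_{N,M}=\sum_q\beta_N(q)\Lambda_M(q). \tag{8}$$
To see this, send each $p\in\overline B$ to the first model $q_p\in B$ at TV distance less than $\delta$, and take the image measure. A minimum of integrals is at least the integral of the minimum. The resulting overlap with $P$ is therefore at least
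$$\mathbb E\Big[1_{p\in\overline B}\sum_D\min\{p^N(D),q_p^N(D)\}\Big]\ge P(p\in\overline B)(1-N\delta).$$
Choose $\delta$ small, and approximate the image measure from below. Since $B$ is c.e. and the overlap is lsc, a search finds $\beta_N$ computably in $N$.

The function $q\mapsto\sum_Nm(N)\beta_N(q)$ is lsc and summable, so $w$ dominates it. Consequently,
$$\frac{Z_M(B)}{c\,\tau(M)}\ge\sum_{N\ge M}\frac{m(N)}{\tau(M)}L_{N,M}.$$
For $M\le N$, the supermartingale property and Jensen's inequality extend (8) to $\mathbb E\min\{1,L_{N,M}\}>\gamma$. By concavity,
$$\mathbb E\min\Big\{1,\frac{Z_M(B)}{c\,\tau(M)}\Big\}\ge\gamma .$$
Using (7) and $\omega\le C\tau$, we get $P(\rho(B)>0)\ge\gamma$. Hence $P(\rho(B)>0)\ge P(p\in\overline B)$. Together with Step 3, this shows that the two events agree almost surely.

**Step 5: normalization.** Taking $B=\mathcal Q$ shows that $\rho(1)>0$ almost surely. So $\Pi_M(\varphi)\to\rho(\varphi)/\rho(1)$ in probability, and Steps 3 and 4 give Theorem 3.2.

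Each $\Pi_M(\varphi)$ is symmetric in the documents. Its limit along an almost surely convergent subsequence is thus invariant under finite permutations. Conditionally on $p$, it is constant by the Hewitt–Savage law. ∎

## D Proof of Theorem 3.6

Passing a given test is decidable, so $B=\{n(q)<\infty\}$ is c.e.

Given $q$ and $N$, define two programs $q^{N,+}$ and $q^{N,-}$ that follow $q$ on contexts with fewer than $N$ tokens. On prompts with at least $N$ tokens, the first puts probability $2/3$ on the target. The second puts probability $2/3$ on a different token. Both spread the rest evenly, and follow $q$ on all other contexts.

These programs belong to $\mathcal Q_{\rm prog}$ and can be computed from $(q,N)$. They agree with $q$ on the probabilities of documents with fewer than $N$ tokens.

**Step 1: part 1.** The programs $q^{N,-}$ form a c.e. subset of $B$, and each is wrong on all sufficiently long prompts. They are dense, since $q^{N,-}\to q$ in TV. By Theorem 3.2, they have positive limiting probability.

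The programs $q^{N,+}$ that pass every test $n\ge n_0$ also form a c.e. set, since only finitely many tests need checking. Its closure contains $p$. Indeed, first choose $N$ so that documents with at least $N$ tokens are rare under $p$. Then choose $q$ close enough to $p$ that, by the margin, it passes the tests whose prompts are shorter than $N$. Theorem 3.2 now gives $F<1$.

**Step 2: early failures are negligible.** We show that
$$Z_M\{n(q)<M\}=o_P(\omega(M)). \tag{9}$$
Let $g=\lfloor\log_2\log_2M\rfloor$. Corollary B.2 with $f(n)=2^{2^{n+1}}$ gives $\tau(g)/\tau(M)\to1$. By (U), $w\{n(q)=n\}\le Cm(n)$. Hence
$$\mathbb E\,Z_M\{g<n(q)<M\}\le C\big(\tau(g)-\tau(M)\big)=o(\omega(M)).$$

Let $T_M$ be the event that
$$\hat p_M[uy^*(u)]-\hat p_M[uy]\ge\kappa^g/2\qquad\text{for all }n_0\le n\le g,\ u\in U_n,\ y\ne y^*(u).$$
There are $e^{O(g)}$ conditions. By Hoeffding's inequality, each fails with probability at most $\exp(-M\kappa^{2g}/8)$. So $P(T_M)\to1$.

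If $n(q)\le g$, then $q[uy^*(u)]\le q[uy]$ for one of these pairs, and so $q^M(T_M)\le\exp(-M\kappa^{2g}/8)$. Since $\kappa^{-2g}$ is polylogarithmic in $M$,
$$\mathbb E\big[1_{T_M}Z_M\{n(q)\le g\}\big]=o(\omega(M)).$$
This proves (9).

**Step 3: part 2.** Write $H=H_M$. By passing to subsequences, we may assume that $\omega(H)/\omega(M)\to\lambda\in[0,1]$. By Corollary B.2, $\tau(H)/\tau(M)$ has the same limit.

In (6) with $\varphi=1_B$, delay the enumeration so that $\mu(i,s)=0$ for $s<n(q_i)$. By (7), this does not affect $\rho(B)$. Then $Z_M\{n(q)<H\}\ge\sum_{M\le s<H}Y_s(M)$. Lemma B.1 applied to $[M,H)$ gives
$$Z_M\{n(q)<H\}/\omega(M)\ge(1-\lambda)\rho(B)-o_P(1). \tag{10}$$
When $\lambda=1$, this bound is trivial.

Now suppose $\lambda>0$, so that $H$ is eventually finite. By (7) and (9),
$$X_H:=Z_H\{H\le n(q)<\infty\}/\omega(H)\to\rho(B)\quad\text{in probability.}$$
For each constant $b$, bounded convergence and Lévy's upward theorem give
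$$\mathbb E[\min\{X_H,b\}\mid D_M]\to\min\{\rho(B),b\}\quad\text{in }L^1 .$$
The supermartingale property gives $Z_M\{H\le n(q)<\infty\}\ge\omega(H)\,\mathbb E[X_H\mid D_M]$. Letting $b\to\infty$, we obtain
$$Z_M\{H\le n(q)<\infty\}/\omega(M)\ge\lambda\rho(B)-o_P(1). \tag{11}$$
When $\lambda=0$, this bound is trivial.

The left sides of (10) and (11) add up to $\rho(B)+o_P(1)$. So both bounds are asymptotic equalities. Dividing (10) by $Z_M(1)/\omega(M)\to\rho(1)>0$ proves part 2.

**Step 4: part 3.** Convergence to zero follows from part 2 and Corollary B.2.

For the rate, take the mixtures $\beta_M$ of (8) for the whole class $\mathcal Q$, with $\gamma=15/16$. Replace each $q$ in $\beta_M$ by $q^{M,-}$, and let $L_M$ be the likelihood ratio of the new mixture on $D_M$. For $M\ge n_0$, all its models fail test $M$. As in Appendix C, domination by $w$ gives
$$Z_M\{n(q)\le M\}\ge c\,m(M)L_M .$$

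Documents have finite expected length. So with probability tending to one, all $M$ of them have fewer than $M$ tokens, and then the replacement leaves the likelihood unchanged. For large $M$, it follows that $\mathbb E\min\{1,L_M\}>7/8$, and hence $P(L_M\ge1/2)\ge3/4$. Also $P(Z_M(1)\le4)\ge3/4$ by Markov's inequality. Therefore
$$\mathbb E\,\Pi_M\{n(q)<H_M\}\ge c\,m(M)\qquad\text{for large }M .$$
A computable upper bound tending to zero would let us compute an increasing sequence $M_i$ with $m(M_i)\le C2^{-i}$. This contradicts (1). ∎

## E Proof of Proposition 3.4

Let $M=2^j$. We bound the numerator and the denominator of $\xi_M(x_j\mid u)$, both multiplied by $Z_M(1)$.

**Step 1: the numerator.** By density, we can computably find a model $\tilde q_j$ at TV distance less than $1/(32M)$ from
$$\Big(1-\frac1{16M}\Big)p+\frac1{16M}\delta_{x_j}.$$
Then $\tilde q_j(x_j)\ge1/(32M)$ and $\mathrm{TV}(p^M,\tilde q_j^M)\le1/8$. The latter gives $P(\Lambda_M(\tilde q_j)\ge1/2)\ge3/4$. Since $w(\tilde q_j)\ge c\,m(j)$, the numerator is at least $c\,m(j)/M$ with probability at least $3/4$.

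**Step 2: the denominator.** Since $p[u]=0$, we have $\mathbb E\,\Lambda_M(q)\le(1-q[u])^M$. By (U), the models with $2^{-i}<q[u]\le2^{1-i}$ have prior mass at most $Cm(i)$.

Applying (U) to $j\mapsto\sum_im(i)(1+|i-j|)^{-2}$ gives $m(i)\le C(1+|i-j|)^2m(j)$. With $l=j-i$, the expected denominator is therefore at most
$$C\sum_{i\ge1}m(i)2^{-i}e^{-2^{j-i}}\le\frac{Cm(j)}M\sum_{l\in\mathbb Z}(1+|l|)^2\,2^le^{-2^l}\le\frac{C'm(j)}M .$$
By Markov's inequality, the denominator is at most $4C'm(j)/M$ with probability at least $3/4$.

**Step 3: non-convergence.** Both bounds hold together with probability at least $1/2$. So $\mathbb E\,\xi_{2^j}(x_j\mid u)\ge c$ for all $j$.

Choose $(x_j)$ to list every document beginning with $u$ infinitely often. If $\xi_M(x\mid u)$ converges in probability, its expectation then converges to a limit of at least $c$. These expectations sum to one over $x$, so at most $1/c$ documents $x$ have this property. ∎
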